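# Profiling the bias-corrected generalized likelihood ratio test: Gumbel null limit and exact minimax power

Claude

*Autonomous unpublished manuscript*

**Abstract:** The bias-corrected nonparametric generalized likelihood ratio test checks a regression model by smoothing along an estimated index space. It is natural to choose this space by maximizing the statistic itself, but two difficulties arise. First, the maximizer is unidentified under the null hypothesis, and the normal limit fails. Second, the exact cost in power of not knowing the space is unknown. This paper resolves both for a fixed number of covariates with convex support. The maximum over all index spaces has a pivotal Gumbel limit, even with heteroscedastic errors. With one index and bandwidth $h$, it detects local alternatives of order $n^{-1/2}h^{-1/4}(\log n)^{-1/4}$ in every fixed direction, which is faster than the rate of the original test. For Sobolev multi-index alternatives we find the exact detection constant and the limiting minimax power function. One test attains this function without knowing the index space, its dimension, or the smoothness and radius of the class.

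## 1 Introduction

A parametric regression is useful only if it describes the conditional mean, and with several covariates this is hard to judge without a formal test. Let $(x_i,y_i)$, $i\le n$, be a random sample from
$$Y=g(X,\vartheta_0)+\Delta(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\tag{1.1}$$
where $X\in\mathbb R^p$, $p\ge2$ is fixed and $g$ is known. The leading example is the single-index model $g(\beta^\top X,\theta)$. The null hypothesis is $H_0:\Delta=0$. The law of $(X,\varepsilon)$ is fixed. The departure $\Delta$ may depend on $n$ and always satisfies
$$\|\Delta\|_\infty\le M,\qquad E\{\Delta(X)\,\partial_\vartheta g(X,\vartheta_0)\}=0,\tag{1.2}$$
for a constant $M>0$. The second relation is the normal equation for the best parametric approximation.

Most tests of $H_0$ use either global or local smoothing. Global tests, such as that of Stute (1997), detect departures of fixed shape at the rate $n^{-1/2}$ but are weak against oscillating ones. Local tests respond to oscillation but lose power quickly as $p$ grows. They include the test of Zheng (1996) and the nonparametric generalized likelihood ratio (NGLR) test of Fan, Zhang and Zhang (2001). Minimax rates without index structure are treated by Horowitz and Spokoiny (2001), Guerre and Lavergne (2002), and Sang, Lin and Zhu (2026).

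Niu, Guo and Zhu (2015) removed the bias of the NGLR statistic and combined it with the dimension reduction of Guo, Wang and Zhu (2016). Their main results are a normal null limit and power at the rate $n^{-1/2}h^{-1/4}$. Under local alternatives their procedure selects one index, that of the regression function, which need not be the index that reveals the departure.

Searching for the revealing index changes the null distribution. Lavergne and Patilea (2008) penalize the search so that a prespecified direction wins under $H_0$. Their test is nearly rate optimal against single-index alternatives for a suitable bandwidth. Other proposals average over directions (Lavergne and Patilea, 2012), combine $p$-values from projections (Tan, Tang and Zhu, 2026), or stop after a few gradient steps (Takeishi, 2026). To our knowledge, neither the null law of the unrestricted maximum nor the exact detection boundary has been found.

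This paper strengthens the results of Niu, Guo and Zhu in three ways.

1. The bias-corrected statistic, maximized over all $q$-dimensional index spaces, has a pivotal Gumbel limit. No penalty, sample splitting or resampling is needed.
2. With $q=1$, the local rate improves to $n^{-1/2}h^{-1/4}(\log n)^{-1/4}$, with an explicit power function. This holds for every bounded direction satisfying (1.2), whether or not it has index structure.
3. Against $q$-index departures of smoothness $s$, the minimax separation is an explicit constant times $(\sqrt{\log n}/n)^{2s/(4s+q)}$. We determine the minimax power inside the transition window and attain it adaptively.

Several ideas are borrowed. The optimal kernel and the Gaussian prior for a known index come from Ermakov (1990); see Ingster and Sapatinas (2009) for regression and Ji and Nussbaum (2017) for sharp adaptation. The form of the minimax power function, and the truncated second moment argument, come from detection in independent channels (Ingster and Suslina, 2002; Ingster and Lepski, 2003). Near orthogonality of rotated ridge functions is used in pointwise estimation by Lepski and Serdyukova (2014) and Serdyukova (2026). Our extreme value argument follows the blocking scheme of Bickel and Rosenblatt (1973), developed on manifolds by Qiao and Polonik (2018). The Gaussian approximation follows Chernozhukov, Chetverikov and Kato (2013) and Koike (2019).

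Section 2 constructs the tests and Section 3 states their properties. Conditions and proofs are in the Appendix. The results are asymptotic, and no numerical study is reported.

## 2 Construction of the test statistics

### 2.1 Profile version of the bias-corrected NGLR test

Fix $1\le q<p$ and put $d=q(p-q)$. Let $\mathcal G_q$ be the $d$-dimensional manifold of $q$-dimensional subspaces of $\mathbb R^p$. We represent a subspace by a $p\times q$ matrix $B$ with orthonormal columns, and its orthogonal complement by $B_\perp$. A tangent vector has the form $B_\perp T$, and $dB$ denotes the volume for the metric $\operatorname{tr}(T^\top T)$.

Let $\hat e_i=y_i-g(x_i,\hat\vartheta)$ and $x_{ij}=x_i-x_j$, and set
$$b=\exp\{-(\log n)^{1/3}\},\qquad t=b^{1/(2p)}.$$
Let $J$ be a smooth radial probability density on $\mathbb R^q$, supported in the unit ball and positive for $|u|\le1/2$. For a radial kernel $K$ and a bandwidth $h$, define
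$$\hat f_B(z)=\frac1{nb^q}\sum_iJ\Big(\frac{z-B^\top x_i}b\Big),\qquad \hat v_B=(\hat f_B+b)^{-1/2},$$
$$\hat w_{ij}(B)=\hat v_B(B^\top x_i)\,\hat v_B(B^\top x_j)\,K(B^\top x_{ij}/h).$$

The bias correction of Niu, Guo and Zhu replaces squared nonparametric residuals by products of parametric and leave-one-out residuals. We apply it, without absolute values, to the fit $g(x_i,\hat\vartheta)+(nh^q)^{-1}\sum_{j\ne i}\hat w_{ij}\hat e_j$. The drop in the residual sum of squares is then $(nh^q)^{-1}\sum_{i\ne j}\hat w_{ij}\hat e_i\hat e_j$. Its studentized form is
$$R_n(B)=\frac{\sum_{i\ne j}\hat w_{ij}(B)\hat e_i\hat e_j}{\{2\sum_{i\ne j}\hat w^2_{ij}(B)\hat e_i^2\hat e_j^2\}^{1/2}}.\tag{2.1}$$

To normalize the maximum, put $a=\{2d\log(1/h)\}^{1/2}$, $c_K=\int|\nabla K|^2/(q\int K^2)$ and
$$\hat S_B=\frac{\sum_{i\ne j}\hat w_{ij}^2\hat e_i^2\hat e_j^2\,B_\perp^\top x_{ij}x_{ij}^\top B_\perp}{\sum_{i\ne j}\hat w_{ij}^2\hat e_i^2\hat e_j^2},\qquad \hat V=c_K^{d/2}\int_{\mathcal G_q}(\det\hat S_B)^{q/2}\,dB .$$
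With the convention $0/0=0$, the profile statistic is
$$T_n=a\Big\{\sup_{B\in\mathcal G_q}R_n(B)-a\Big\}-\log\frac{\hat V a^{d-1}}{(2\pi)^{(d+1)/2}}.\tag{2.2}$$
At level $\alpha\in(0,1)$ we reject when $T_n>x_\alpha=-\log\{-\log(1-\alpha)\}$.

### 2.2 Adaptation to the structural dimension and the smoothness

Fix an integer $s_0\ge1$. Let $\mathcal J$ consist of the triples $j=(q,s,h)$ with $1\le q<p$, with $s$ an integer in $(q/4,s_0]$, and with
$$h=n^{-2/(4s+q)}(1+1/\log n)^i\le n^{-2/(4s+q)}\log n,\qquad i=0,1,\ldots$$
Write $R_{n,j}$ and $a_j$ for $R_n$ and $a$ computed with this $q$ and $h$, and with the kernel $K_s$ whose Fourier transform is $\kappa_s(\xi)=(1-|\xi|^{2s})_+$.

A departure can also concentrate near the edge of the projected sample, where the density is too small to estimate. An analysis of variance covers this case. Divide $\mathbb R^q$ into cubic cells of side $\ell=h/\log^2n$. Call a cell *peripheral* if it contains a point $B^\top x_i$ within $4t$ of the boundary of the convex hull of $B^\top x_1,\ldots,B^\top x_n$. Let $n_{\mathcal C}$ be the count in cell $\mathcal C$, let $\hat\sigma^2=n^{-1}\sum\hat e_i^2$, and put
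$$U_j(B)=\sum_{\mathcal C\text{ peripheral}}\Big\{\frac1{n_{\mathcal C}}\Big(\sum_{B^\top x_i\in\mathcal C}\hat e_i\Big)^2-\hat\sigma^2\Big\}.$$

Let $\mathcal B_q$ be an $n^{-3}$-net, of polynomial size, of the $p\times q$ matrices with orthonormal columns. Fix one version of $T_n$, for example with $q=1$. The adaptive test $\phi_n$ rejects if $T_n>x_\alpha$, or if for some $j=(q,s,h)\in\mathcal J$
$$\sup_{B\in\mathcal G_q}R_{n,j}(B)>a_j+(\log n)^{-1/4}\quad\text{or}\quad\max_{B\in\mathcal B_q}U_j(B)>\frac{h^{-q/2}}{\log^2n}.\tag{2.3}$$

## 3 Theoretical results

### 3.1 Limiting null distribution

Let $\mathcal X$ be the support of $X$ and put $\mathcal Z_B=B^\top\mathcal X$. Write $\sigma^2(x)=E(\varepsilon^2\mid X=x)$ and $\sigma_B^2(z)=E(\varepsilon^2\mid B^\top X=z)$. Define
$$S_B=\frac{\int_{\mathcal Z_B}E\{\sigma^2(x_1)\sigma^2(x_2)B_\perp^\top x_{12}x_{12}^\top B_\perp\mid B^\top x_1=B^\top x_2=z\}\,dz}{\int_{\mathcal Z_B}\sigma_B^4(z)\,dz},$$
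and let $V$ be $\hat V$ with $S_B$ in place of $\hat S_B$.

**Theorem 1.** *Under $H_0$ and conditions (C1)–(C5) of the Appendix, $\hat V\to V$ in probability and*
$$P(T_n\le x)\to\exp(-e^{-x})\qquad\text{for all }x\in\mathbb R .$$

Equivalently, $2e^{-T_n}\Rightarrow\chi_2^2$. The limit involves no nuisance parameter, so a Wilks-type calibration survives the maximization. The leading centering $a$ depends only on $p$, $q$ and $h$. The design and the variance function enter only through the number $V$.

The components added in (2.3) do not change the size.

**Theorem 2.** *Under the assumptions of Theorem 1, if $\sigma^2(x)$ is constant, then $P(\phi_n=1)\to\alpha$.*

### 3.2 Power study

Write $\|\cdot\|$ for the norm of $L^2(P_X)$. Let $\delta$ be a fixed function satisfying (1.2), with $\|\delta\|>0$. Put
$$\mu(B)=\frac{E[\{E(\delta(X)\mid B^\top X)\}^2]}{\{2\int K^2\int_{\mathcal Z_B}\sigma_B^4\}^{1/2}},$$
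and let $\varpi$ be the probability measure on $\mathcal G_q$ proportional to $(\det S_B)^{q/2}dB$.

**Theorem 3.** *Assume (C1)–(C5).*

*(i) If $\Delta=\delta$, then $T_n\to\infty$ in probability.*

*(ii) If $\Delta=C_n\delta$ with $C_n=n^{-1/2}h^{-q/4}a^{-1/2}$, then*
$$P(T_n\le x)\to\exp(-\Theta e^{-x}),\qquad \Theta=\int e^{\mu(B)}\varpi(dB)>1 .$$
*The limiting power is therefore $1-(1-\alpha)^\Theta>\alpha$. In contrast, $R_n(B)\Rightarrow N(0,1)$ for every fixed $B$.*

**Remark 1.** Since $a\asymp\sqrt{\log n}$, the choice $q=1$ gives $C_n\asymp n^{-1/2}h^{-1/4}(\log n)^{-1/4}$. At this distance even the best fixed index has trivial power. The gain arises because the maximum fluctuates on the scale $1/a$, while a departure of fixed shape raises $R_n(B)$ on an open set of subspaces. The test $\phi_n$ has at least the power of $T_n$.

We turn to uniform power, with $\sigma^2(x)\equiv\sigma^2$. Let $\nabla^s$ denote the array of all partial derivatives of order $s$, with the Frobenius norm. Define
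$$\mathcal A(q,s,L,\rho)=\big\{\Delta=m(B^\top\cdot)\in H^s(\mathcal X):\ B\in\mathcal G_q,\ \|\nabla^s\Delta\|\le L,\ \|\Delta\|\ge\rho,\ (1.2)\text{ holds}\big\}.$$
Let $\Omega_q=\max_B|\mathcal Z_B|$ be the largest volume of a $q$-dimensional projection of $\mathcal X$. Let $\omega_q$ be the volume of the unit ball of $\mathbb R^q$. Set
$$C_{s,q}^2=\frac{(2\pi)^q}{\omega_q}\,\frac{q+2s}{q+4s}\Big(\frac q{q+4s}\Big)^{q/(2s)},$$
$$\lambda_n(\rho)=\frac{C_{s,q}\,n\rho^{2+q/(2s)}}{\sigma^2L^{q/(2s)}\Omega_q^{1/2}},\qquad a_n^*=2\Big\{\frac{q(p-q)\log n}{4s+q}\Big\}^{1/2}.$$

**Theorem 4.** *Assume (C1)–(C5) with constant variance. Let $1\le q<p$, let $s$ be an integer in $(q/4,s_0]$, and let $L>0$. Suppose that $\lambda_n(\rho_n)-a_n^*\to x\in\mathbb R$.*

*(i) The test $\phi_n$ satisfies*
$$\liminf_n\ \inf_{\Delta\in\mathcal A(q,s,L,\rho_n)}P_\Delta(\phi_n=1)\ge\alpha+(1-\alpha)\Phi(x).$$

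*(ii) Suppose that $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. Every sequence of tests with $\limsup E_0\psi_n\le\alpha$ satisfies*
$$\limsup_n\ \inf_{\Delta\in\mathcal A(q,s,L,\rho_n)}E_\Delta\psi_n\le\alpha+(1-\alpha)\Phi(x),$$
*even if it uses $q,s,L,\rho_n,\vartheta_0,\sigma$ and the law of $X$.*

The classes decrease in $\rho$. Letting $x\to\pm\infty$ therefore gives the exact boundary.

**Corollary 1.** *In the Gaussian setting of Theorem 4, put*
$$\rho_n^*=\Big\{\frac{\sigma^2L^{q/(2s)}\Omega_q^{1/2}a_n^*}{C_{s,q}\,n}\Big\}^{2s/(4s+q)},$$
*and fix $\epsilon\in(0,1)$. The power of $\phi_n$ tends to one uniformly at separation $(1+\epsilon)\rho_n^*$. At separation $(1-\epsilon)\rho_n^*$, no test of asymptotic level $\alpha$ has limiting minimum power above $\alpha$.*

**Remark 2.** The boundary does not involve the design density or the null model. It depends on the support only through $\Omega_q$, which is the diameter when $q=1$. The dimension $p$ affects the constant but not the rate. Adaptation to $(q,s,L)$ has no cost, even inside the window of relative width $(\log n)^{-1/2}$ described by $x$.

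**Remark 3.** The theorems do not cover growing $p$, the unstructured case $q=p$, or $s\le q/4$. Convergence to extreme value limits is typically slow, and the cost of the maximization grows quickly with $p$.

## Appendix. Proofs of theorems

We use the following conditions.

- **(C1)** The set $\mathcal X$ is compact and convex with nonempty interior. On $\mathcal X$, the density $f$ of $X$ is Lipschitz and bounded away from zero.
- **(C2)** The function $\sigma^2(\cdot)$ is Lipschitz and bounded away from zero, and $\sup_xE(|\varepsilon|^k\mid X=x)<\infty$ for all $k$.
- **(C3)** Near $\vartheta_0$, the first two $\vartheta$-derivatives of $g$ exist and are uniformly bounded. Moreover $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$, uniformly over the departures considered.
- **(C4)** $K(u)=(2\pi)^{-q}\int\kappa(\xi)e^{i\xi^\top u}d\xi$, where $\kappa\ge0$ is radial and Lipschitz, $\kappa(0)=1$, and $\kappa+|\nabla\kappa|\le Ce^{-|\xi|}$.
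- **(C5)** $n^{-(1-c_0)/q}\le h\le n^{-c_0}$ for some $c_0>0$.

**Remark 4.** By (1.2), the rate in (C3) holds for least squares in any full-rank model that is linear in $\vartheta$. For nonlinear models it is the customary assumption in minimax specification testing. The Gaussian kernel and the kernels $K_s$ satisfy (C4). All bandwidths in $\mathcal J$ satisfy (C5) with a common $c_0$. The density of $B^\top X$ may vanish at the edge of its support.

Below, $c$ and $C$ are positive constants that may change between occurrences, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. Note that $1/b=n^{o(1)}$, while $t(\log n)^k\to0$ for every $k$.

Let $E_n=\{|\hat\vartheta-\vartheta_0|\le n^{-1/2}\log n\}$, so that $P(E_n)\to1$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\epsilon,k>0$
$$P(\{|\xi|>n^\epsilon\zeta\}\cap E_n)\le n^{-k}$$
for large $n$, uniformly in all indices. Such bounds hold simultaneously over polynomially many indices.

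Suppose that $\eta$ has independent centered coordinates with uniformly bounded moments of each order. The moment inequalities of Whittle (1960) give $u^\top\eta\prec|u|$ for a fixed vector $u$. They also give $\eta^\top A\eta-E\eta^\top A\eta\prec\|A\|_F$ for a fixed matrix $A$. We apply these bounds conditionally on the design.

Let $f_B$ be the density of $B^\top X$. Put $\bar f_B=E\hat f_B$ and $v_B=(\bar f_B+b)^{-1/2}$, and define $w_{ij}$ as $\hat w_{ij}$ with $v_B$ in place of $\hat v_B$. The *depth* of $z\in\mathcal Z_B$ is its distance to the boundary of $\mathcal Z_B$.

**Lemma 1.** *Uniformly in $B$, we have $c\le v_B\le b^{-1/2}$ and $v_B^2f_B\le C$. At depth at least $t$, we have $f_B\ge cb^{1/2}$ and $v_B^2f_B=1+O(b^{1/2})$. Also $\int_{\mathcal Z_B}|v_B^2f_B-1|=O(t)$. Derivatives of $v_B^{\pm1}$ of fixed order in $(B,z)$ are bounded by $n^{o(1)}$, and $\sup_{B,z}|\hat v_B/v_B-1|\prec n^{-1/2}$.*

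*Proof of Lemma 1.* Take $z\in\mathcal Z_B$ and $z'=B^\top x'$ with $x'\in\mathcal X$. The map $x\mapsto(1-\lambda)x+\lambda x'$ sends the section of $\mathcal X$ over $z$ into the section over $(1-\lambda)z+\lambda z'$. Hence, for $0\le\lambda\le1$,
$$f_B\{(1-\lambda)z+\lambda z'\}\ge(1-\lambda)^{p-q}\max(c,1-C\lambda)f_B(z).\tag{A.1}$$

Fix a ball in $\mathcal X$ with center $x_0$. Taking $\lambda=cb$ and letting $x'$ range over this ball gives $\bar f_B\ge cf_B$. Clearly $\bar f_B\le C$. Taking $z=B^\top x_0$ and $z'$ on the boundary gives $f_B\ge ct^{p-q}\ge cb^{1/2}$ at depth at least $t$.

Consider two points at distance at most $b$, one of which has depth at least $t$. They are related by (A.1) in both directions with $\lambda\le2b/t$. So $\bar f_B/f_B=1+O(b/t)$ at depth at least $t$, which gives the estimate of $v_B^2f_B$.

The $t$-neighborhood of the boundary of a convex set of bounded diameter has volume $O(t)$. This gives the integral bound. Derivatives of $\bar f_B$ and $\hat f_B$ are bounded by powers of $1/b$. The last two claims follow from this, Hoeffding's inequality and a polynomial net in $(B,z)$. $\Box$

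Define
$$\Gamma(B,B')=E\{w_{12}(B)w_{12}(B')\sigma^2(x_1)\sigma^2(x_2)\},\quad\Gamma_B=\Gamma(B,B),\quad r(B,B')=\frac{\Gamma(B,B')}{(\Gamma_B\Gamma_{B'})^{1/2}} .$$
These definitions also make sense when the two factors use different $(q,K,h)$. Since $r$ is a Gram kernel, there is a centered Gaussian family $Z(B)$ with covariance $r$. Put
$$S_{n,B}=\Gamma_B^{-1}E\{w_{12}^2(B)\sigma^2(x_1)\sigma^2(x_2)B_\perp^\top x_{12}x_{12}^\top B_\perp\}.$$
Let dist be the distance on $\mathcal G_q$ for the metric $c_K\operatorname{tr}(T^\top S_BT)$. The volume measure of this metric is $V\varpi$.

**Lemma 2.** *Write $r=r(B,B')$ and $\varrho=\operatorname{dist}(B,B')/h$. The following hold uniformly.*

*(i) $\Gamma_B=h^q\|K\|_2^2\{\int_{\mathcal Z_B}\sigma_B^4+O(t)\}$ and $S_{n,B}=S_B+O(t)$. The eigenvalues of $S_B$ lie in $[c,C]$. Both $\int_{\mathcal Z_B}\sigma_B^4$ and $B_\perp S_BB_\perp^\top$ are continuous in $B$.*

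*(ii) $1-r\le C(\varrho^2+h^{1/3})$. If $a^{-4}\le\varrho\le a^{-1/2}$, then $1-r=\{1+o(1)\}\varrho^2/2$.*

*(iii) If $\varrho\ge a^{-4}$, then $|r|\le1-c\min(1,\varrho^2)$.*

*(iv) $|r|\le Cb^{-2}\varrho^{-1/(q+2)}$.*

*Proof of Lemma 2.* By (C4) and Plancherel's identity, $\int(1+|u|^2)(K^2+|\nabla K|^2)<\infty$. In this proof write $x=Bz+B_\perp y$, and let $\nu(z,y)=v_B^2(z)\sigma^2(x)f(x)$, extended by zero. By (C1), (C2) and Lemma 1,
$$\|\nu(\cdot+u)-\nu\|_2^2\le n^{o(1)}|u|.\tag{A.2}$$

For $|T|\le h^{-1/4}$ let $B_T=(B+hB_\perp T)(I+h^2T^\top T)^{-1/2}$. In $h^{-q}\Gamma(B_{T_1},B_{T_2})$, substitute $x_1=(z,y)$ and $x_2=(z-hu,y')$. We make three replacements and bound each error by the Cauchy–Schwarz inequality.

- Replacing $v_{B_T}(B_T^\top x)$ by $v_B(B^\top x)$ costs $n^{o(1)}h^{3/4}$.
- Dropping $(I+h^2T^\top T)^{-1/2}$ inside $K$ costs $n^{o(1)}h^{3/2}$, because $|u||\nabla K|$ is square integrable.
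- Replacing $\nu(z-hu,y')$ by $\nu(z,y')$ costs $n^{o(1)}\{h\int K^2(u)(|u|+h^{-1/4})du\}^{1/2}\le n^{o(1)}h^{3/8}$, by (A.2).

Integrating over $u$ now gives
$$h^{-q}\Gamma(B_{T_1},B_{T_2})=\iiint(K*K)\{(T_1-T_2)^\top(y-y')\}\,\nu(z,y)\nu(z,y')\,dz\,dy\,dy'+O(h^{1/3}).\tag{A.3}$$
The same calculation allows the extra factor $(y-y')(y-y')^\top$.

By Lemma 1, replacing $\nu$ by $\sigma^2f/f_B$ changes $\nu(z,y)\nu(z,y')$ by $O(t)$ in $L^1$. This product has bounded integral, and it is at least $c$ on a product of three balls of fixed radius. These facts give (i). The continuity holds because the limits are uniform limits of continuous functions.

Let $(z,y,y')$ have density proportional to $\nu(z,y)\nu(z,y')$. Independently, let $\xi$ have density proportional to $\kappa^2$, so that $E\xi\xi^\top=c_KI$. By (A.3),
$$r(B,B_T)=E\cos\{\xi^\top T^\top(y-y')\}+O(h^{1/3}).$$
The expectation is nonnegative, since $y$ and $y'$ are independent and identically distributed given $z$. By the lower bound on the density, it is at most $1-cE\min(1,|T\xi|^2)\le1-c\min(1,|T|^2)$. By Taylor's formula, it equals
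$$1-\tfrac12c_K\operatorname{tr}(T^\top S_BT)+O(t|T|^2+|T|^4).$$
Since the metric is continuous, $\varrho^2=\{1+o(1)\}c_K\operatorname{tr}(T^\top S_BT)$ for $B'=B_T$. This proves (ii), and it proves (iii) for $\varrho\le ch^{-1/4}$. The rest of (iii) follows from (iv).

For (iv), start from
$$|\Gamma(B,B')|\le Cb^{-2}\int_{|x|\le C}|K(B^\top x/h)K(B'^\top x/h)|\,dx.$$
The region where either argument exceeds $R$ in norm contributes at most $Ch^q/R$ to the integral, by Cauchy–Schwarz. Some unit vector in the span of $B'$ has a component of length at least $ch\varrho$ orthogonal to $B$. The remaining region therefore has volume at most $C(Rh)^qR/\varrho$. Take $R=\varrho^{1/(q+2)}$. $\Box$

Let $\mathcal N$ be an $n^{-C_0}$-net of $\mathcal G_q$ of polynomial size, where $C_0$ is a large constant. Put
$$u_n(x)=a+a^{-1}\big[x+\log\{Va^{d-1}(2\pi)^{-(d+1)/2}\}\big].$$

**Lemma 3.** *Let $\mu$ be any continuous function on $\mathcal G_q$. Let $\zeta\sim N(0,1)$ be jointly Gaussian with $Z$, with arbitrary covariances that may depend on $n$. Then*
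$$P\Big[\max_{\mathcal N}\{Z(B)+\mu(B)/a\}\le u_n(x),\ \zeta\le y\Big]\to\exp\Big(-e^{-x}\int e^\mu d\varpi\Big)\Phi(y).\tag{A.4}$$
*Moreover $P(\max_{\mathcal N}Z>a+\eta)\le a^Ce^{-a\eta}+1/n$ for $0\le\eta\le1$.*

*Proof of Lemma 3.* Write $u=u_n(x)$ and $\Psi(u)=(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2}$. Then $Vh^{-d}\Psi(u)\to e^{-x}$.

*Step 1: discretization.* Fix a small $\epsilon>0$. Cut $\mathcal G_q$ into finitely many pieces with boundaries of measure zero. Choose them so that the closure of each lies in a chart in which dist is within a factor $1\pm\epsilon$ of Euclidean distance.

Magnify the charts by $1/h$. Cover each piece by lattice cubes, called tiles, of side $\ell_0=(\log a)^2/a$. Place in each tile a grid with spacing of order $a^{-3}$. The *core* of a tile consists of its grid points at distance at least $\ell_1=(\log a)/a$ from its boundary.

There are at most $a^Ch^{-d}$ grid points. By Lemma 2(ii), increments of $Z$ over distances $Cha^{-3}$ have standard deviation at most $Ca^{-3}$. A union bound shows that the maxima over $\mathcal N$ and over the grid differ by at most $Ca^{-2}$, with probability at least $1-1/n$. A union bound over the grid then gives the last assertion. Since $a^{-2}=o(1/a)$, it suffices to prove (A.4) on the grid.

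*Step 2: one tile.* Center the coordinates $z$ at the tile. Put $e(z)=(1,z)/(1+|z|^2)^{1/2}$ and let $\xi\sim N(0,I_{d+1})$. By Lemma 2(ii), the correlations of $Z$ on the grid of the tile lie between those of the two fields $\xi^\top e\{(1\pm2\epsilon)z\}$. By Slepian's inequality, the same is true of the probability that the maximum exceeds $u$.

For either comparison field, the tile maps to a subset of the unit sphere of area $\{1+O(\epsilon)\}\ell_0^d$. An exceedance occurs if $\xi/|\xi|$ lies in this subset and $|\xi|>u(1+Ca^{-6})$. Conversely, an exceedance requires one of two events. Either $|\xi|>u$ and $\xi/|\xi|$ lies within angle $\ell_1$ of the subset, or $|\xi|>u/\cos\ell_1$.

The second event has probability at most $C\Psi(u)e^{-c\log^2a}=o\{\ell_0^d\Psi(u)\}$. The norm and direction of $\xi$ are independent, $P(|\xi|>u)\sim|S^d|\Psi(u)$, and $\ell_1=o(\ell_0)$. The argument applies equally to the core and to the level $u-\{\mu(B)+o(1)\}/a$. So for a tile located at $B$, and also for its core, the probability that $Z+\mu/a$ exceeds $u$ is
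$$\{1+O(\epsilon)\}\,\ell_0^d\,e^{\mu(B)}\Psi(u).\tag{A.5}$$
Summed over the tiles, this is $\{1+O(\epsilon)\}e^{-x}\int e^\mu d\varpi$.

*Step 3: discarding tiles.* Let $N$ be the number of grid points. The sum of $\operatorname{Cov}\{\zeta,Z(B)\}^2$ over the grid is at most the largest eigenvalue of the correlation matrix of $Z$. This eigenvalue is at most the largest absolute row sum. By Lemma 2(iv), applied for $\varrho>h^{-1/2}$, that row sum is at most $Nn^{-c}$.

Each tile has at most $a^C$ grid points. Hence, for a smaller $c$, only a vanishing fraction of tiles contain a point with $|\operatorname{Cov}(\zeta,Z)|>n^{-c}$. Discard these tiles, and also the vanishing fraction within $\ell_0$ of the boundary of their piece. Replace the other tiles by their cores. By (A.5), the probability in (A.4) changes by $O(\epsilon)+o(1)$. Points of distinct cores now have $\varrho\ge c\ell_1$.

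*Step 4: independence.* Compare with a Gaussian vector in which the cores and $\zeta$ are mutually independent, each with its original law. We use the normal comparison lemma (Leadbetter, Lindgren and Rootzén, 1983, Theorem 4.2.1). It bounds the difference of the distribution functions at levels $u_i$ by
$$C\sum|r_{ij}|(1-r_{ij}^2)^{-1/2}\exp\Big\{-\frac{u_i^2+u_j^2}{2(1+|r_{ij}|)}\Big\},$$
where the sum runs over the pairs whose correlation has been set to zero.

For two grid points the exponential is at most $a^Ch^d\exp\{-u^2(1-|r_{ij}|)/4\}$. Fix a small $c_1>0$. Lemma 2(iii) and (iv) give the following contributions.

- Pairs with $c\ell_1\le\varrho\le1$ number at most $a^Ch^{-d}$ and contribute at most $a^Ce^{-c\log^2a}$.
- Pairs with $1<\varrho\le h^{-c_1}$ contribute at most $a^Ch^{c-c_1d}$, where $c$ does not depend on $c_1$.
- Pairs with $\varrho>h^{-c_1}$ have $|r_{ij}|\le n^{-c}$ and contribute at most $a^Ch^{-2d}n^{-c}e^{-u^2}\le a^Cn^{-c}$.
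- Pairs involving $\zeta$ contribute at most $a^Ch^{-d}n^{-c}e^{-u^2/2}\le a^Cn^{-c}$.

All four tend to zero. For the independent vector the probability is a product, which (A.5) evaluates. Let $\epsilon\to0$. $\Box$

Let $\bar W(B)$ be the $n\times n$ matrix with entries $\hat w_{ij}(B)/\{n(2\Gamma_B)^{1/2}\}$. It is positive semidefinite by (C4). Let $W(B)$ be the same matrix with zero diagonal. Bold letters denote vectors of sample values. Put
$$Q(B)=\boldsymbol\varepsilon^\top W(B)\boldsymbol\varepsilon,\qquad\tau=\|\Delta\|,\qquad G_B(z)=v_B(z)f_B(z)E\{\Delta(X)\mid B^\top X=z\},$$
$$\mathcal E(B)=h^{-q}E\{w_{12}\Delta(x_1)\Delta(x_2)\}=\frac1{(2\pi)^q}\int\kappa(h\xi)|\mathcal FG_B(\xi)|^2d\xi,\qquad D(B)=\frac{nh^q\mathcal E(B)}{(2\Gamma_B)^{1/2}},$$
where $\mathcal F$ is the Fourier transform. In particular $D(B)\ge0$.

**Lemma 4.** *(i) We have $\|\bar W\|_{op}\prec h^{q/2}$, $\bar W_{ii}\prec n^{-1/2-c}$, $\sum_jW_{ij}^2\prec n^{-1}$, and*
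$$2\sum_{i,j}W_{ij}(B)W_{ij}(B')\sigma^2(x_i)\sigma^2(x_j)=r(B,B')+O_\prec(n^{-c}).\tag{A.6}$$
*The two matrices in (A.6) may use different $(q,K,h)$. These statements also hold with $w$ in place of $\hat w$.*

*(ii) If $\tau\le n^{-1/4}$, then*
$$R_n(B)=Q(B)+D(B)+O_\prec[n^{-c}\{1+D(B)\}].$$
*Moreover $\sup_{\mathcal G_q}R_n-\max_{\mathcal N}R_n\prec n^{-1}$, and $\hat V\to V$ in probability.*

*(iii) If $\tau>n^{-1/4}$ and $\mathcal E(B)/\tau^2$ is bounded away from zero, then $P\{R_n(B)>n^c\}\to1$.*

*Proof of Lemma 4.* (i) Since $\kappa\le Ce^{-|\xi|}$, the matrix of the $K(B^\top x_{ij}/h)$ is dominated, in the positive semidefinite order, by the matrix of the $C(1+|B^\top x_{ij}/h|^2)^{-(q+1)/2}$. This kernel is positive and integrable. By Bernstein's inequality its row sums are $O_\prec(nh^q)$, and so are those for $K^2$. Since $nh^{q/2}\ge n^{1/2+c}$, Lemmas 1 and 2(i) give the first three bounds.

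By Lemma 1 and Cauchy–Schwarz, replacing $\hat w$ by $w$ in (A.6) costs $O_\prec(n^{-1/2})$. What remains is, up to the factor $(n-1)/n$, a U-statistic with mean $r(B,B')$. Its kernel $H$ satisfies $|H|\le n^{1-c}$ and $E|H|\le1$. Bernstein's inequality holds for U-statistics of order two with $\lfloor n/2\rfloor$ in place of $n$ (Hoeffding, 1963), and this proves (A.6).

(ii) and (iii). Let $\mathbf g$ have entries $g(x_i,\hat\vartheta)-g(x_i,\vartheta_0)$, so that $\hat{\mathbf e}=\boldsymbol\varepsilon+\boldsymbol\Delta-\mathbf g$. On $E_n$, Taylor's formula writes $\mathbf g$ as a combination of finitely many vectors with bounded entries determined by the design. The coefficients are $O(n^{-1/2}\log n)$, and the remainder has norm $O(n^{-1/2}\log^2n)$. So for any matrix $A$ determined by the design,
$$|\mathbf g|\prec1,\qquad\boldsymbol\varepsilon^\top A\mathbf g\prec\|A\|_{op}.\tag{A.7}$$
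Bernstein's inequality gives $|\boldsymbol\Delta|\prec1+\sqrt n\,\tau$.

Write $|\mathbf u|_W=(\mathbf u^\top\bar W\mathbf u)^{1/2}$. By (C4), $K(B^\top x_{ij}/h)=\langle\varphi(x_i),\varphi(x_j)\rangle$ for a bounded map $\varphi$ into a Hilbert space. By Bernstein's inequality in Hilbert space (Pinelis, 1994), the sum $\sum_iv_B(B^\top x_i)\Delta(x_i)\varphi(x_i)$ differs from its mean by $O_\prec(1+\sqrt n\,\tau)$ in norm. Passing from $v_B$ to $\hat v_B$, or subtracting $\mathbf g$, changes $|\cdot|_W$ by $O_\prec(h^{q/4})$. Hence both $|\boldsymbol\Delta|_W$ and $|\boldsymbol\Delta-\mathbf g|_W$ equal
$$D(B)^{1/2}+O_\prec\{n^{-c}(1+n^{1/4}\tau)\}.$$

For the cross terms, $\boldsymbol\varepsilon^\top\bar W\boldsymbol\Delta\prec|\bar W\boldsymbol\Delta|\prec h^{q/4}|\boldsymbol\Delta|_W$, and (A.7) handles $\mathbf g$. Deleting the diagonal in the terms that involve $\boldsymbol\Delta-\mathbf g$ costs $O_\prec\{n^{-1/2-c}(1+n\tau^2)\}$. Therefore
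$$\hat{\mathbf e}^\top W\hat{\mathbf e}=Q(B)+D(B)+O_\prec[n^{-c}\{1+D(B)+\sqrt n\,\tau^2\}],\qquad Q(B)\prec1.\tag{A.8}$$

For the denominator, let $P=(W_{ij}^2)$. Its row sums give $\|P\|_{op}\prec n^{-1}$, and so $\|P\|_F\prec n^{-1/2}$. The vector $(\hat e_i^2-\varepsilon_i^2)_i$ has norm $O_\prec(1+\sqrt n\,\tau)$, and $(\hat e_i^2+\varepsilon_i^2)_i$ has norm $O_\prec(\sqrt n)$. Thus replacing $\hat e_i^2$ by $\varepsilon_i^2$ costs $O_\prec(n^{-1/2}+\tau)$. By Whittle's inequalities, replacing $\varepsilon_i^2$ by $\sigma^2(x_i)$ costs $O_\prec(n^{-1/2})$. With (A.6),
$$2\sum_{i,j}W_{ij}^2\hat e_i^2\hat e_j^2=1+O_\prec(n^{-c}+\tau).\tag{A.9}$$

Equations (A.8) and (A.9) give the expansion in (ii). They also give (iii), because there $D(B)\ge cnh^{q/2}\tau^2\ge n^c\sqrt n\,\tau^2\ge n^c$.

The proof of (A.9) allows a bounded factor depending on $(x_i,x_j)$. So $\hat S_B=S_{n,B}+O_\prec(n^{-c})$ when $\tau\le n^{-1/4}$. On the event $\max|\hat e_i|\le n$, the sums defining $R_n$ and $B_\perp\hat S_BB_\perp^\top$ are Lipschitz in $B$ with constant $n^C$, where $C$ does not depend on $C_0$. Their denominators are bounded below on $\mathcal N$ by (A.9). Taking $C_0$ large gives the remaining claims. $\Box$

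**Lemma 5.** *Let $Q_1,\ldots,Q_N$, with $N\le n^C$, be forms $Q(B)$, possibly with different $(q,K,h)$. Let $Z_1,\ldots,Z_N$ be the corresponding Gaussian variables. For some $c>0$, for large $n$ and all real $y_k$,*
$$P(Z_k\le y_k-n^{-c}\ \forall k)-n^{-c}\le P(Q_k\le y_k\ \forall k)\le P(Z_k\le y_k+n^{-c}\ \forall k)+n^{-c}.$$

*Proof of Lemma 5.* Write $Q_k=\eta^\top A_k\eta$, where $\eta_i=\varepsilon_i/\sigma(x_i)$ and $A_k$ has zero diagonal. The proof of Lemma 4(i) does not use $E_n$. So outside a set of designs of probability $O(1/n)$,
$$\|A_k\|_{op}\le n^{-c},\qquad\sum_jA_{k,ij}^2\le n^{-5/6},\qquad|2\operatorname{tr}A_kA_l-\operatorname{Cov}(Z_k,Z_l)|\le n^{-c}.$$
Condition on such a design.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. For $0<\epsilon<1$ and $\beta=\epsilon^{-1}\log(eN)$, set
$$H(z)=\chi\Big\{(\epsilon\beta)^{-1}\log\sum_ke^{\beta(z_k-y_k)}\Big\}.$$
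This function lies between the indicators of $\{\max(z_k-y_k)\le0\}$ and $\{\max(z_k-y_k)\le2\epsilon\}$. The absolute values of its second and third partial derivatives sum to at most $C\beta^3$.

Replace the $\eta_i$ one at a time by independent standard normal variables $\xi_i$. Each $Q_k$ is affine in the $i$th variable. Its slope is independent of that variable and has $L^m$ norm at most $C_mn^{-5/12}$. A third order Taylor expansion bounds the total change in $EH$ by $C_m\beta^3N^{3/m}n^{-1/4}$.

For $\tilde Q_k=\xi^\top A_k\xi$, Gaussian integration by parts and $\operatorname{tr}A_k=0$ give
$$E\{\tilde Q_kF(\tilde Q)\}=\sum_lE\{2\xi^\top A_kA_l\xi\;\partial_lF(\tilde Q)\}$$
for smooth $F$ with bounded derivatives. Take $Z$ independent of $\xi$, and differentiate $EH(\sqrt\lambda\,\tilde Q+\sqrt{1-\lambda}\,Z)$ in $\lambda$. This yields
$$|EH(\tilde Q)-EH(Z)|\le C\beta^3E\max_{k,l}|2\xi^\top A_kA_l\xi-\operatorname{Cov}(Z_k,Z_l)|\le C_m\beta^3N^{2/m}n^{-c},$$
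because $\|A_kA_l\|_F\le Cn^{-c}$. Take $m$ large and $\epsilon$ a small negative power of $n$. $\Box$

*Proof of Theorem 1.* Here $D=0$. By Lemma 4(ii), $\sup R_n=\max_{\mathcal N}Q+O_p(n^{-c})$ and $\hat V\to V$ in probability. Lemma 5 replaces $Q$ by $Z$. Lemma 3, with $\mu=0$ and an independent $\zeta$, gives the limit. $\Box$

*Proof of Theorem 2.* By Theorem 1, it suffices to show that the union of the events in (2.3) has vanishing probability. For large $n$, $|\mathcal J|\le\log^2n$. By Lemmas 3–5, the first event in (2.3), intersected with $E_n$, has probability at most
$$(\log n)^C\exp\{-c(\log n)^{1/4}\}+n^{-c}.$$
The sum of these bounds over $\mathcal J$ tends to zero.

We expand $U_j$ for a general $\Delta$, since this is needed later. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that averages within peripheral cells and sets the other coordinates to zero. Then
$$U_j(B)=|\Pi\hat{\mathbf e}|^2-\hat\sigma^2\operatorname{tr}\Pi .$$
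Peripheral cells lie within $5t$ of the boundary of a convex set of bounded diameter. Hence $\operatorname{tr}\Pi\le\bar N:=Ct\ell^{-q}$, and $n^c\le\bar N\le n^{1-c}$.

Given the design, $|\Pi\boldsymbol\varepsilon|^2-\sigma^2\operatorname{tr}\Pi$ is a sum of at most $\bar N$ independent centered variables with bounded moments of each order. Truncate them at a small power of $n$ and apply Bernstein's inequality. With probability tending to one, simultaneously for all $j$ and $B\in\mathcal B_q$, the sum is at most
$$\bar N^{1/2}\log n=o(h^{-q/2}/\log^2n)$$
in absolute value.

Next, $\boldsymbol\varepsilon^\top\Pi\boldsymbol\Delta\prec|\Pi\boldsymbol\Delta|$, the bounds (A.7) apply, and $\hat\sigma^2-\sigma^2=O_p(n^{-1/2}+\tau^2)$. So uniformly in $j$ and $B\in\mathcal B_q$,
$$U_j(B)=|\Pi\boldsymbol\Delta|^2+O_\prec(|\Pi\boldsymbol\Delta|)+O_p(n^{1-c}\tau^2)+o_p(h^{-q/2}/\log^2n).\tag{A.10}$$
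Taking $\Delta=0$ completes the proof. $\Box$

*Proof of Theorem 3.* Let $\mathcal E_\delta$ be $\mathcal E$ computed for $\Delta=\delta$. We first show that
$$\mathcal E_\delta(B)\to E[\{E(\delta\mid B^\top X)\}^2]\quad\text{uniformly in }B.\tag{A.11}$$

Suppose first that $\delta$ is Lipschitz. As in (A.2), $\|G_B(\cdot+u)-G_B\|_2^2\le n^{o(1)}|u|$. Averaging over $|u|\le h$ gives
$$\int\min(1,|h\xi|^2)|\mathcal FG_B|^2\le n^{o(1)}h.$$
Since $|\kappa(h\xi)-1|\le C\min(1,|h\xi|)$, Cauchy–Schwarz gives $\mathcal E_\delta(B)=\|G_B\|_2^2+o(1)$. Lemma 1 then yields (A.11).

The square roots of both sides of (A.11) are seminorms in $\delta$, bounded by $C\|\delta\|$. So (A.11) extends to every bounded $\delta$ by approximation. Its right side is a uniform limit of continuous functions, and hence $\mu$ is continuous.

If the right side vanished for all $B$, the Fourier transform of $\delta f$ would vanish on every $q$-dimensional subspace. This would force $\|\delta\|=0$. So $\mu\ge0$ is positive on an open set, and $\Theta>1$.

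Part (i) now follows from Lemma 4(iii), since $\hat V$ is bounded. In part (ii) we have $\tau\le n^{-1/4}$ for large $n$. By (A.11) and Lemma 2(i), $D(B)=\{\mu(B)+o(1)\}/a$ uniformly. Lemma 4(ii) gives
$$\sup_BR_n(B)=\max_{\mathcal N}\{Q(B)+\mu(B)/a\}+o_p(1/a).$$
Lemmas 5 and 3 give the limit of $T_n$. For fixed $B$ we have $R_n(B)=Q(B)+o_p(1)$, and Lemma 5 gives the normal limit. $\Box$

*Proof of Theorem 4.* Write $\rho=\rho_n$ and $\lambda=\lambda_n(\rho)$. Integration in polar coordinates gives
$$I_0:=K_s(0)=\frac{\omega_q}{(2\pi)^q}\frac{2s}{q+2s},\qquad I_1:=\int\frac{|\xi|^{2s}\kappa_s(\xi)}{(2\pi)^q}d\xi=\frac{qI_0}{q+4s},\qquad I_2:=\|K_s\|_2^2=I_0-I_1 .$$
Define $h_*$ by $h_*^{2s}L^2=\rho^2I_1/I_0$. Substitution shows that
$$\lambda=\frac{n\rho^2h_*^{q/2}I_2^{1/2}}{\sigma^2I_0(2\Omega_q)^{1/2}}.\tag{A.12}$$
Since $\lambda\asymp\sqrt{\log n}$, we have $h_*\asymp(\sqrt{\log n}/n)^{2/(4s+q)}$. In particular $\{2d\log(1/h_*)\}^{1/2}=a_n^*+o(1)$.

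**Part (i).** Choose $j=(q,s,h)\in\mathcal J$ with $h/h_*=1+O(1/\log n)$. Take any sequence $\Delta=m(B_0^\top\cdot)$ in the class. Then $h^sL\le C\rho\le C\tau$.

We use the interpolation inequality on a bounded convex domain (Adams and Fournier, 2003, Theorem 5.2). Since $f$ is bounded above and below, it gives
$$\|\nabla^k\Delta\|\le C\big(h^{-k}\|\Delta\|+h^{s-k}\|\nabla^s\Delta\|\big)\le Ch^{-k}\tau,\qquad0\le k\le s.\tag{A.13}$$
Let $F$ be the set of $x\in\mathcal X$ for which $B_0^\top x$ has depth less than $3t$. By passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case A: $\|\Delta1_F\|\ge\tau/\log n$.* Take $B\in\mathcal B_q$ within $n^{-3}$ of $B_0$. With probability $1-O(n^{-2}/\ell)$, the points $B^\top x_i$ and $B_0^\top x_i$ lie in the same cell for every $i$.

The depth of $B^\top x$ equals $\min_{|e|=1}\max_{x'\in\mathcal X}e^\top B^\top(x'-x)$. This expression is Lipschitz in $B$, and it can only decrease when $\mathcal X$ is replaced by the sample. So every $x_i\in F$ falls in a peripheral cell.

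The Payne–Weinberger inequality (see Bebendorf, 2003) states that $\|m-\bar m\|_2\le\pi^{-1}\operatorname{diam}\cdot\|\nabla m\|_2$ on a convex domain, where $\bar m$ is the mean. For each cell $\mathcal C$, apply it on
$$\{(z,\ell y):z\in\mathcal C,\ B_0z+B_{0\perp}y\in\mathcal X\},$$
which is convex and has diameter $O(\ell)$. We obtain a function $\bar\Delta$, constant on cells, with
$$\|\Delta-\bar\Delta\|\le C\ell\|\nabla\Delta\|\le C\tau/\log^2n .$$
By Markov's inequality, $|\boldsymbol\Delta-\bar{\boldsymbol\Delta}|=O_p(\sqrt n\,\tau/\log^2n)$.

Since $\Delta$ is bounded and $n\|\Delta1_F\|^2\to\infty$, Chebyshev's inequality gives $|\boldsymbol\Delta1_F|^2=n\|\Delta1_F\|^2\{1+o_p(1)\}$. On the peripheral cells, $\Pi\boldsymbol\Delta$ is the best cellwise constant approximation to $\boldsymbol\Delta$. So with probability tending to one,
$$|\Pi\boldsymbol\Delta|\ge|\boldsymbol\Delta1_F|-|\boldsymbol\Delta-\bar{\boldsymbol\Delta}|\ge\frac{\sqrt n\,\tau}{2\log n}.$$
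By (A.12), $n\tau^2\ge ch^{-q/2}\sqrt{\log n}$. Thus (A.10) shows that $\phi_n$ rejects with probability tending to one.

*Case B: $\|\Delta1_F\|<\tau/\log n$.* Mollification gives a function $0\le\chi\le1$ on $\mathbb R^q$ with derivatives bounded by $n^{o(1)}$. It equals one at depth at least $3t$ and is supported at depth at least $t$. Compare $G=v_{B_0}f_{B_0}m$ with $\tilde G=\chi m/v_{B_0}$, which belongs to $H^s(\mathbb R^q)$.

By Lemma 1, both functions are bounded by $Cf_{B_0}^{1/2}|m|$. At depth at least $3t$, both equal $\{1+O(b^{1/2})\}f_{B_0}^{1/2}m$. Hence
$$\|G-\tilde G\|_2\le C\tau/\log n,\qquad\|\tilde G\|_2=\tau\{1+O(1/\log n)\}.$$
The Leibniz rule, Lemma 1 and (A.13) give
$$h^s\|\nabla^s\tilde G\|_2\le(1+Cb^{1/2})h^sL+n^{o(1)}h\tau\le h^sL+\tau/\log n .$$
Now use $0\le\kappa_s\le1$ and $\kappa_s(h\xi)\ge1-|h\xi|^{2s}$. We obtain
$$\mathcal E(B_0)\ge\tau^2-h^{2s}L^2-\frac{C\tau^2}{\log n}\ge\tau^2\frac{I_2}{I_0}\Big(1-\frac C{\log n}\Big).$$

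If $\tau>n^{-1/4}$, Lemma 4(iii) shows that $\phi_n$ rejects with probability tending to one. Suppose that $\tau\le n^{-1/4}$. By Lemma 2(i), (A.12) and $|\mathcal Z_{B_0}|\le\Omega_q$, the drift of the $j$th statistic satisfies
$$D_j(B_0)\ge\lambda(1-C/\log n)=a_j+x-o(1).$$
So by Lemma 4(ii), $R_{n,j}(B_0)\ge Q_j(B_0)+a_j+x-o_p(1)$.

Apply Lemma 4(ii) also to the statistic used in $T_n$, and use $D\ge0$. This gives $\sup R_n\ge\max_{\mathcal N}Q-O_p(n^{-c})$ and $\hat V\to V$. Fix $\epsilon>0$. Apart from an event of vanishing probability, acceptance by $\phi_n$ implies
$$\max_{\mathcal N}Q\le u_n(x_\alpha+\epsilon)\quad\text{and}\quad Q_j(B_0)\le-x+\epsilon .$$
Apply Lemma 5, and then Lemma 3 with $\zeta=Z_j(B_0)$. Letting $\epsilon\to0$ bounds the limiting acceptance probability by $(1-\alpha)\Phi(-x)$. This proves (i).

**Part (ii).** Subtract $g(\cdot,\vartheta_0)$ from the responses and rescale so that $\sigma=1$. Use the kernel $K_s$, and set
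$$h=(1+1/\log n)h_*,\qquad\gamma=(1+1/\log n)\frac{\rho^2}{I_0\Omega_q},\qquad\bar\lambda^2=\tfrac12\gamma^2n^2h^qI_2\Omega_q .$$
By (A.12), $\bar\lambda=a_n^*+x+o(1)$.

*Step 1: the subspaces.* Choose $B_1,\ldots,B_N$ within distance $t$ of a maximizer of $|\mathcal Z_B|$, at mutual distances at least $hb^{-3(q+2)}$. This is possible with $N\asymp(tb^{3(q+2)}/h)^d$. The volume $|\mathcal Z_B|$ is Lipschitz in $B$. With Lemma 2(iv), this gives
$$|\mathcal Z_{B_k}|=\Omega_q+O(t),\qquad|r(B_k,B_l)|\le Cb\ \ (k\ne l),\qquad\log N=\tfrac12(a_n^*)^2+O\{(\log n)^{1/3}\}.\tag{A.14}$$

*Step 2: the prior.* Fix $B=B_k$. Let $\eta$ be a stationary centered Gaussian field on $\mathbb R^q$ with covariance $K_s$. Realize it as white noise filtered by $\kappa_s^{1/2}$. Let $\zeta_1,\zeta_2,\ldots$ be an orthonormal basis for the span of the finitely many coordinates of the Gaussian vector
$$\int v_B(B^\top x)\,\eta(B^\top x/h)\,\partial_\vartheta g(x,\vartheta_0)f(x)\,dx .$$
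Put $\varphi_i(u)=\operatorname{Cov}\{\eta(u),\zeta_i\}$ and $\tilde\eta=\eta-\sum_i\zeta_i\varphi_i$. Define
$$\Delta(x)=\gamma^{1/2}v_B(B^\top x)\,\tilde\eta(B^\top x/h).$$
By construction, $\Delta$ satisfies the orthogonality relation in (1.2).

Each $\varphi_i$ is a unit vector of $L^2$ filtered by $\kappa_s^{1/2}$. So $\|\nabla^l\varphi_i\|_2\le1$ for all $l$, and $\|\varphi_i\|_\infty\le C$. All derivatives of $K_s$ are square integrable, so $\int v_B^2f_B|(\nabla^l\eta)(z/h)|^2dz$ has variance $O(h^q)$. By Lemma 1,
$$\int v_B^2f_B\,|(\nabla^l\tilde\eta)(z/h)|^2dz=\Omega_qE|\nabla^l\eta(0)|^2+O_p(t),\qquad0\le l\le s .$$

In the Leibniz expansion of $\nabla^s\Delta$, the terms that differentiate $v_B$ are smaller than the leading term by a factor $hn^{o(1)}$. Uniformly in $k$, therefore,
$$\|\Delta\|^2=\Big(1+\frac1{\log n}\Big)\rho^2\{1+O_p(t)\},\qquad\|\nabla^s\Delta\|^2=\Big(1+\frac1{\log n}\Big)^{1-2s}L^2\{1+O_p(t)\}.$$
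The supremum of $|\eta|$ over a unit cube has all moments, and polynomially many cubes are involved. Since $\gamma\le n^{-c}$, we get $\|\Delta\|_\infty=o_p(1)$. Choose $k$ uniformly at random. The resulting prior gives $\mathcal A(q,s,L,\rho)$ probability tending to one.

*Step 3: the likelihood ratios.* Given $k$ and the design, $\mathbf y\sim N(0,I+\Sigma_k)$. Here $0\preceq\Sigma_k\preceq\gamma(w_{ij}(B_k))$, and the difference between the last two matrices has bounded rank. Put $H_k=I-(I+\Sigma_k)^{-1}$.

Apply Lemma 4(i), Lemma 2(i) and (A.14). On a set of designs of probability tending to one, uniformly in $k$ and $l$,
$$\|H_k\|_{op}\le n^{-c},\qquad\tfrac12\operatorname{tr}H_kH_l=\bar\lambda^21\{k=l\}+o(1).\tag{A.15}$$
Indeed, restoring the diagonal, subtracting the matrix of bounded rank, and passing from $\Sigma_k$ to $H_k$ are each perturbations of Frobenius norm at most $n^{-c}$. Condition on such a design. The likelihood ratio $\Lambda_k$ satisfies
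$$\log\Lambda_k=\tfrac12\mathbf y^\top H_k\mathbf y+\tfrac12\log\det(I-H_k).$$

Let $P_k=N\{0,(I-H_k)^{-1}\}$, which has density $\Lambda_k$ with respect to $P_0$. For $k\ne l$ let $P_{kl}=N\{0,(I-H_k-H_l)^{-1}\}$, whose density is proportional to $\Lambda_k\Lambda_l$. Expand inverses and log-determinants in powers of the $H$'s. By (A.15), traces of third and higher order contribute $O(n^{-c}\log n)$. It follows that
$$\log E_0\Lambda_k\Lambda_l=\tfrac12\operatorname{tr}H_kH_l+o(1)=o(1).$$

The same expansion shows that, under both $P_k$ and $P_{kl}$, $\log\Lambda_k$ has mean $\bar\lambda^2/2+o(1)$ and variance $\bar\lambda^2+o(1)$. Under $P_{kl}$, its covariance with $\log\Lambda_l$ is $o(1)$. Linear combinations of these variables are, up to constants, Gaussian quadratic forms whose eigenvalues are $O(n^{-c})$. By Lyapunov's theorem, $(\log\Lambda_k-\bar\lambda^2/2)/\bar\lambda$ is asymptotically standard normal under $P_k$. Under $P_{kl}$, the two standardized variables are asymptotically independent and standard normal. These limits are uniform in $k$ and $l$.

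*Step 4: truncation.* Let $\tilde\Lambda_k=\Lambda_k1\{\log\Lambda_k\le\log N-(a_n^*)^{1/2}\}$. By (A.14),
$$\frac{\log N-(a_n^*)^{1/2}-\bar\lambda^2/2}{\bar\lambda}\to-x .$$
Step 3 therefore gives
$$E_0\tilde\Lambda_k\to\Phi(-x),\qquad E_0\tilde\Lambda_k\tilde\Lambda_l\to\Phi(-x)^2\ \ (k\ne l).$$
Also $E_0\tilde\Lambda_k^2\le N\exp\{-(a_n^*)^{1/2}\}$. Hence $N^{-1}\sum_k\tilde\Lambda_k\to\Phi(-x)$ in $P_0$-probability, conditionally and so unconditionally.

Under the prior, the acceptance probability of $\psi_n$ is
$$E_0\Big\{(1-\psi_n)\frac1N\sum_k\Lambda_k\Big\}\ge E_0\Big\{(1-\psi_n)\frac1N\sum_k\tilde\Lambda_k\Big\}\ge(1-\alpha)\Phi(-x)-o(1).$$
Since the prior concentrates on $\mathcal A(q,s,L,\rho)$, part (ii) follows. $\Box$
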